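\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{It's Not How Many You Need, It's How Many Kinds:\\
Fixed-Parameter, High-Precision Computation of Skill-Based Centralities.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Istrate, Bonchi\c{s} and Gatina showed that semivalues of coalitional skill games are fixed-parameter tractable in the size of the largest task, counted with multiplicity. We replace this parameter by the largest number $d$ of \emph{distinct} skills in a task, and we allow the demands and the numbers of players of each type to be written in binary. For such a game $\Gamma$ with nonnegative profits, we compute $L$ significant bits of the Shapley value or of the Banzhaf index in deterministic time $(2d)^{O(d^2)}(|\Gamma|+L)^{O(1)}$. This is polylogarithmic in the number of players, with an exponent independent of $d$. When players are listed one by one, the algorithm gives every polynomial-time computable semivalue exactly. We also apply it to helping centralities.
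\end{abstract}

\section{Introduction}

In a coalitional skill game \cite{bpr} agents have skills, and a coalition earns the profits of the tasks that its members can complete together. Istrate, Bonchi\c{s} and Gatina \cite{ibg} used these games to represent network centralities, and allowed a task to require several copies of a skill. Computing the Shapley value is $\#P$-hard in general \cite{aziz}. The main algorithmic result of \cite{ibg} is that every polynomial-time computable semivalue can be found in time $2^k\cdot \mathrm{poly}(|\Gamma|)$. Here $k$ is the size of the largest task, and the description of the game $\Gamma$ lists all $n$ players. Both $k$ and $n$ can be large in a game that is very simple to describe.

\begin{example}
A relief operation needs $4000$ nurses, $1500$ drivers and $300$ interpreters from a population of ten million, and one person may count towards several requirements. Then $k=5800$. Yet only three distinct skills occur, and the game is determined by the three demands and the sizes of eight groups of people.
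\end{example}

Our goal is \textbf{an algorithm that is exponential only in the number $d$ of distinct skills per task, and polynomial in the length of such a short description.} Known methods take time $n^{O(d)}$, as the dynamic program of \cite{ibg} does, or have the number of player types in the exponent \cite{ueda}. An exact answer can have $\Omega(n)$ bits, so we ask for a prescribed number $L$ of significant bits.

The results are as follows. For games with nonnegative profits and binary multiplicities, Theorem~\ref{main} computes the Shapley value and the binomial semivalues, including the Banzhaf index, with relative error $2^{-L}$ in time $(2d)^{O(d^2)}(|\Gamma|+L)^{O(1)}$. The guarantee holds even when the value is exponentially small in $n$. For explicitly listed players, all polynomial-time computable semivalues are therefore exactly computable in fixed-parameter time with parameter $d$ (Corollary~\ref{exact}). Since $d\le k$, this contains the tractability theorem of \cite{ibg}. We do not improve its factor $2^k$ when tasks are ordinary sets, where $d=k$. As an application we obtain the same bound for two helping measures of \cite{ibg} (Corollary~\ref{help}). We also show that, for unrestricted $d$, computing the helping centrality exactly is $\#P$-hard (Theorem~\ref{hard}), which answers a question left open there.

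The longer proofs are given in full in the Supplemental Material.

\section{Preliminaries and Notations}

Vectors are compared coordinatewise. We write $z^w=\prod_i z_i^{w_i}$ and, for $b\in\mathbb N^d$, $|b|=\sum_i b_i$. Running times count bit operations, and all constants in $O(\cdot)$ are absolute.

\medskip\noindent\textbf{Coalitional skill games.} In a \emph{coalitional skill game} (CSG) every player has a set of skills. Every task $t$ has a rational profit $w_t\ge0$ and a nonzero vector $b_t$ of nonnegative integer \emph{demands}. A coalition completes $t$ if, for every skill $s$, at least $b_{t,s}$ of its members have $s$. Its value $v(S)$ is the total profit of the tasks it completes. This is the model of \cite{ibg}. We put
\[
k=\max_t|b_t|,\qquad d=\max_t|\{s:b_{t,s}>0\}|.
\]
The \emph{type} of a player is its set of skills. The \emph{explicit} encoding of a game lists the players. The \emph{compact} encoding lists the types that occur, and gives the number of players of each type and all demands in binary. The first converts to the second in polynomial time. We write $|\Gamma|$ for the length of the encoding in use.

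\medskip\noindent\textbf{Semivalues.} Let $\beta$ be a probability distribution on $\{0,\dots,n-1\}$. The semivalue $\Phi_i^\beta$ \cite{dnw} is the expectation of $v(S\cup\{i\})-v(S)$, where $|S|$ is drawn from $\beta$ and $S$ is uniform among the coalitions of that size not containing $i$. A family of semivalues is \emph{polynomial-time computable} if the rationals $\beta(r)$ can be computed in time polynomial in $n$.

Let $S_p$ contain each player other than $i$ independently with probability $p$. The \emph{binomial semivalue} is $\Phi_i^{p}=\E[v(S_p\cup\{i\})-v(S_p)]$. The Banzhaf index is $\Phi_i^{1/2}$. Ordering the players by independent uniform arrival times gives Owen's formula \cite{owen} for the Shapley value:
\begin{equation}\label{owen}
Sh[v](i)=\int_0^1\Phi_i^p\,dp .
\end{equation}

\noindent\textbf{Precision.} To compute $y\ge0$ \emph{to $L$ significant bits} is to output integers $a,e$, in binary, with $|a2^e-y|\le2^{-L}y$. In particular this decides whether $y=0$.

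\medskip\noindent\textbf{Polyhedra and convexity.} We use three published results.
\begin{itemize}
\item[(F1)] \emph{Brion's formula} \cite{brion,beck}. Let $\Pi\subset\mathbb R^d$ be a full-dimensional simple rational polytope. At each vertex $y$ choose nonzero integer vectors $g_{y,1},\dots,g_{y,d}$ along the edges leaving $y$, and let $\Pi_y=y+\sum_l[0,1)g_{y,l}$. Then, as rational functions,
\[
\sum_{w\in\Pi\cap\Z^d}z^w=\sum_y\ \sum_{w\in\Pi_y\cap\Z^d}\frac{z^w}{\prod_l(1-z^{g_{y,l}})} .
\]
\item[(F2)] \emph{Sensitivity} \cite{cgst}. Let $M$ be an integer matrix with $m$ columns whose subdeterminants are at most $H$ in absolute value. Suppose that $z$ is an integer vector with $Mz\le c$, and that $Mx\le c'$ has an integer solution. Then it has an integer solution with $\|x-z\|_\infty\le mH(\|c-c'\|_\infty+2)$.
\item[(F3)] \emph{Convex minimization} \cite[Chapter 4]{gls}. Suppose that a continuous convex function on a rational polytope is bounded in absolute value by $2^M$ and can be evaluated to any precision in polynomial time. Then a rational point of the polytope whose value is within $2^{-L}$ of the minimum can be found in time polynomial in the input length, $M$ and $L$.
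\end{itemize}

\section{Parameterized Complexity in the Number of Distinct Skills.}

Our main result is the following.

\begin{theorem}\label{main}
The problem
\begin{itemize}
\item[-] {\rm[INPUT:]} A CSG $\Gamma$ in compact encoding, the type of a player $i$, and an integer $L\ge1$.
\item[-] {\rm[TO COMPUTE:]} $Sh[v](i)$ to $L$ significant bits.
\end{itemize}
has a deterministic algorithm with running time $(2d)^{O(d^2)}(|\Gamma|+L)^{O(1)}$. The same holds for the Banzhaf index, and for $\Phi_i^p$ with any rational $p\in(0,1)$ whose length is counted in $|\Gamma|$.
\end{theorem}

\begin{example}
The theorem cannot ask for an exact fraction. Let $2q+1$ players share one skill, and let a task of profit $1$ demand $q+1$ copies of it. Then $|\Gamma|=O(\log q)$, while the Banzhaf index $\binom{2q}{q}4^{-q}$ has a reduced denominator of $2q-O(\log q)$ bits.
\end{example}

We reduce Theorem~\ref{main} to a question about binomial random variables.

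\begin{definition}
Let $m=2^d-1$, and let $A$ be the matrix whose columns $a_1,\dots,a_m$ are the nonzero vectors of $\{0,1\}^d$. A \emph{box instance} consists of integers $n_1,\dots,n_m\ge0$ and a nonempty box $\cB=\prod_{s=1}^d[l_s,h_s]$ with integer endpoints, all in binary. With independent $X_j\sim\mathrm{Bin}(n_j,p)$, put
\[
F(p)=\Pr[AX\in\cB].
\]
\end{definition}

In the next two theorems $T$ denotes the input length plus $L$.

\begin{theorem}\label{point}
Given a box instance and a rational $p\in(0,1)$, one can compute $F(p)$ to $L$ significant bits in deterministic time $(2d)^{O(d^2)}T^{O(1)}$.
\end{theorem}

\begin{theorem}\label{integral}
Given a box instance, one can compute $\int_0^1F(p)\,dp$ to $L$ significant bits in deterministic time $(2d)^{O(d^2)}T^{O(1)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Semivalues are linear in the game, and nonnegative combinations preserve relative error. So consider one task of profit $1$ with demand vector $b$. Restrict all types to the skills of this task, and merge types that become equal. Let $a$ be the skill vector of $i$. The skill counts of $S_p$ form the vector $Y=AX$, where $n_j$ counts the players of type $a_j$ other than $i$.

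Player $i$ is pivotal iff $Y+a\ge b$ and $Y\not\ge b$. Split this event according to the first $s$ with $Y_s<b_s$. Such an $s$ has $a_s=1$, and its part of the event is
\[
Y_{s'}\ge b_{s'}\ \ (s'<s),\qquad Y_s=b_s-1,\qquad Y_{s'}\ge b_{s'}-a_{s'}\ \ (s'>s).
\]
All counts are at most $n$, so each nonempty part is a box. Thus $\Phi_i^p$ is a sum of at most $d$ functions $F(p)$. Apply Theorem~\ref{point}, or Theorem~\ref{integral} and (\ref{owen}).
\end{proof}

\begin{corollary}\label{exact}
Let $\beta$ be a polynomial-time computable family of semivalues. For a CSG in explicit encoding, $\Phi_i^\beta$ can be computed exactly in time $(2d)^{O(d^2)}\mathrm{poly}(|\Gamma|)$.
\end{corollary}

\begin{proof}
Consider one task of profit $1$. Let $N_r<2^n$ count the coalitions of $r$ other players for which $i$ is pivotal. For $p=1/(1+2^n)$,
\[
(1+2^n)^{n-1}\Phi_i^p=\sum_{r=0}^{n-1}N_r2^{n(n-1-r)} .
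\]
This is an integer below $2^{n^2}$, so Theorem~\ref{main} with $L=n^2+2$ determines it. Its digits in base $2^n$ are the $N_r$, and $\Phi_i^\beta=\sum_r\beta(r)N_r/\binom{n-1}{r}$.
\end{proof}

The difficulty in Theorem~\ref{point} is to keep $d$ out of the exponent of $T$. We write $F(p)$ as a contour integral and reduce it to integrals over cubes, whose number is bounded in terms of $d$ alone. On one cube, a product quadrature rule or a full Taylor expansion would still have $T^{\Omega(d)}$ terms. The following lemmas let us integrate a Taylor polynomial without listing its terms. In both, $P_1,\dots,P_m$ are polynomials in $d$ variables over $\Q(\mathrm i)$ of degree less than $\nu$, with $m\ge1$ arbitrary. All their coefficients, and all exponents $e_j$, have bit length at most $s$.

\begin{lemma}\label{coef}
Suppose that $P_j(0)=1$ and $e_j\in\Q$ for all $j$. The coefficient of $z^b$ in the power series $\prod_jP_j^{e_j}$ can be computed exactly in time $(\nu(m+d))^{O(d)}(s+|b|)^{O(1)}$.
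\end{lemma}

\begin{lemma}\label{cube}
Suppose that $P_j(0)\ne0$ and $e_j\in\Z$ for all $j$. Let $f=\prod_jP_j^{e_j}$ be holomorphic near the polydisc $\{u:\|u\|_\infty\le2\}$, and bounded on it by $2^M$ for a given integer $M\ge0$. Then $\int_{[0,1]^d}f$ can be computed with additive error $2^{-L}$ in time $(\nu(m+d))^{O(d)}(s+M+L)^{O(1)}$.
\end{lemma}

Theorem~\ref{integral} needs a further idea, because $F$ can change abruptly over an interval of length $n^{-1/2}$. We cut the relevant range of $p$ into few intervals. On each we drop the constraints that are far from tight, and show that the resulting function is close to a polynomial of low degree.

\section{An Application: Helping Centralities.}

Let the players be the vertices of a graph, and let $\hat N(i)$ consist of $i$ and its neighbors. In \cite{ibg} the \emph{helping centrality} $Help(i)$ is the expected gain from adding the neighbors of $i$ to the coalition formed by $i$ and its predecessors in a random order. The \emph{Helping Shapley value} is $HSh[v](i)=Sh[v](i)+Help(i)$. As in (\ref{owen}),
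\[
Help(i)=\int_0^1\E\big[v(S_p\cup\hat N(i))-v(S_p\cup\{i\})\big]\,dp .
\]

\begin{corollary}\label{help}
Given a CSG in compact encoding, the type of $i$, and the number of neighbors of $i$ of each type, one can compute $Help(i)$ and $HSh[v](i)$ to $L$ significant bits in time $(2d)^{O(d^2)}(|\Gamma|+L)^{O(1)}$.
\end{corollary}

\begin{proof}
Fix a task with demand vector $b$. Let $Y,Y',a,c$ be the skill counts of $S_p$, $S_p\setminus\hat N(i)$, $\{i\}$ and $\hat N(i)$. The task contributes iff $Y'+c\ge b$ and $Y+a\not\ge b$. This event is a disjoint union of at most $d$ boxes for $(Y,Y')$, and each player adds a vector of $\{0,1\}^{2d}$ to this pair. Apply Theorem~\ref{integral} in dimension $2d$, and Theorem~\ref{main}.
\end{proof}

The complexity of $Help$ for general games was left open in \cite{ibg}. A standard interpolation argument shows that it is hard.

\begin{theorem}\label{hard}
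For explicit games with unrestricted $d$, computing $Help(i)$ exactly is $\#P$-hard under Turing reductions, even with one task and one edge.
\end{theorem}

\begin{proof}
We reduce from counting set covers, which includes counting vertex covers \cite{pb}. Make the $n$ sets players and the elements skills. Add a new skill, players $y_0,\dots,y_q$ having only that skill, and a player $i$ without skills. The task needs every skill once and has profit $1$. The only edge is $iy_0$. Then $Help(i)=\int_0^1(1-p)^{q+1}W(p)\,dp$, where $W(p)$ is the probability that a $p$-random subfamily is a cover. Write $W=\sum_{r=0}^nc_r(1-p)^r$. The values for $q=0,\dots,n$ determine the $c_r$, because the Cauchy matrix $(1/(q+r+2))$ is nonsingular. The number of covers is $2^nW(1/2)$.
\end{proof}

\section{Related work}

The closest result is the dynamic program of \cite{ibg}, with $\prod_s(b_{t,s}+1)$ columns for task $t$. Games with few player types have been studied in \cite{ap,ueda}, with running times polynomial in $n$ for a fixed number of types. Finding a smallest coalition that completes a task is Set Multicover, which is fixed-parameter tractable in $d$ \cite{bfnst,rw}. Dadush et al.\ \cite{dadush} count the nonnegative integer solutions of $Ax=b$ with logarithmic dependence on $b$. In our setting each solution carries a product of binomial coefficients as its weight.

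For knapsack counting with a fixed number of distinct weights, Chen et al.\ \cite[Theorem A.1]{chen} obtain polylogarithmic dependence on the accuracy. They use the summation of polynomials over lattice points from \cite{dhkw}, whose exponent grows with the dimension. We know of no earlier algorithm for skill games that is polynomial in $\log n$ and $L$ with an exponent independent of $d$.

Our proofs adapt several known ideas. Exponential tilting followed by Fourier inversion is classical, and is also used in \cite{chen}. The small effective support of the Fourier transform of a sum of random vectors is exploited in \cite{dks}. Lemma~\ref{coef} is a reduction of Griffiths--Dwork type (see \cite{bls}), performed one step at a time as in the controlled reduction of \cite{chk}. Its perturbation by pure powers follows Canny \cite{canny}, and Lauder \cite{lauder} used a deformation to remove the dimension from an exponent in point counting. Related recurrences and differential equations have been applied to contingency tables \cite{tgkt} and to high-precision volumes \cite{lms}.

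\section{Conclusions, Further Work, Open Problems.}

For computing the Shapley value and the Banzhaf index of a skill game to any given precision, the number of distinct skills per task suffices as a parameter. Demands and populations enter the running time only through their logarithms.

Several questions remain. The factor $(2d)^{O(d^2)}$ is too large for practical use, and we have not tried to optimize the polynomial. Our relative error guarantee uses nonnegative profits. Finally, we have not treated the Shapley-based helping centrality $HC$ of \cite{ibg}, which depends on how the neighborhoods of different players overlap.

\begin{thebibliography}{99}
\bibitem{bpr} Y.~Bachrach, D.~Parkes, and J.~Rosenschein. Computing cooperative solution concepts in coalitional skill games. \emph{Artificial Intelligence}, 204:1--21, 2013.
\bibitem{ibg} G.~Istrate, C.~Bonchi\c{s}, and C.~Gatina. It's not whom you know, it's what you (or your friends) can do: Succint coalitional frameworks for network centralities. arXiv:1909.11084, 2019.
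\bibitem{aziz} H.~Aziz. \emph{Algorithmic and complexity aspects of simple coalitional games}. PhD thesis, University of Warwick, 2009.
\bibitem{ueda} S.~Ueda, M.~Kitaki, A.~Iwasaki, and M.~Yokoo. Concise characteristic function representations in coalitional games based on agent types. In \emph{Proc.\ IJCAI}, 2011.
\bibitem{dnw} P.~Dubey, A.~Neyman, and R.~J. Weber. Value theory without efficiency. \emph{Mathematics of Operations Research}, 6(1):122--128, 1981.
\bibitem{owen} G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.
\bibitem{brion} M.~Brion. Points entiers dans les poly\`edres convexes. \emph{Ann.\ Sci.\ \'Ecole Norm.\ Sup.}, 21(4):653--663, 1988.
\bibitem{beck} M.~Beck and S.~Robins. \emph{Computing the Continuous Discretely}. Springer, 2007.
\bibitem{cgst} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264, 1986.
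\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{pb} J.~S. Provan and M.~O. Ball. The complexity of counting cuts and of computing the probability that a graph is connected. \emph{SIAM Journal on Computing}, 12(4):777--788, 1983.
\bibitem{ap} H.~Aziz and M.~Paterson. Computing voting power in easy weighted voting games. arXiv:0811.2497, 2008.
\bibitem{bfnst} R.~Bredereck, P.~Faliszewski, R.~Niedermeier, P.~Skowron, and N.~Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. \emph{Theoretical Computer Science}, 814, 2020.
\bibitem{rw} L.~Rohwedder and K.~W\c{e}grzycki. Fine-grained equivalence for problems related to integer linear programming. In \emph{Proc.\ ITCS}, 2025.
\bibitem{dadush} D.~Dadush, A.~D\"urr, T.~Hamm, J.~Schmidt, and K.~W\c{e}grzycki. A simple algorithm for counting solutions to integer programs. arXiv:2610.19200, 2026.
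\bibitem{chen} L.~Chen, B.~Ma, Y.~Mao, and G.~Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.
\bibitem{dhkw} J.~A. De~Loera, R.~Hemmecke, M.~K\"oppe, and R.~Weismantel. Integer polynomial optimization in fixed dimension. \emph{Mathematics of Operations Research}, 31(1):147--153, 2006.
\bibitem{dks} I.~Diakonikolas, D.~Kane, and A.~Stewart. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. In \emph{Proc.\ STOC}, 2016.
\bibitem{bls} A.~Bostan, P.~Lairez, and B.~Salvy. Creative telescoping for rational functions using the Griffiths--Dwork method. In \emph{Proc.\ ISSAC}, 2013.
\bibitem{chk} E.~Costa, D.~Harvey, and K.~Kedlaya. Zeta functions of nondegenerate hypersurfaces in toric varieties via controlled reduction in $p$-adic cohomology. In \emph{Proc.\ ANTS XIII}, 2019.
\bibitem{canny} J.~Canny. Generalised characteristic polynomials. \emph{Journal of Symbolic Computation}, 9(3):241--250, 1990.
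\bibitem{lauder} A.~Lauder. Counting solutions to equations in many variables over finite fields. \emph{Foundations of Computational Mathematics}, 4:221--267, 2004.
\bibitem{tgkt} Y.~Tachibana, Y.~Goto, T.~Koyama, and N.~Takayama. Holonomic gradient method for two-way contingency tables. \emph{Algebraic Statistics}, 11, 2020.
\bibitem{lms} P.~Lairez, M.~Mezzarobba, and M.~Safey El~Din. Computing the volume of compact semi-algebraic sets. In \emph{Proc.\ ISSAC}, 2019.
\bibitem{ct} T.~Cover and J.~Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\end{thebibliography}

\newpage
\section*{Supplemental Material}

We prove the two lemmas first, and then Theorems~\ref{point} and~\ref{integral}.

\section{Proof of Lemma~\ref{coef}}

\textbf{A deformation.} Define linear forms $\ell_j(u)=\sum_{i=1}^du_i/(i+j)$ for $0\le j\le m$, and $\ell_{m+i}(u)=u_i$ for $1\le i\le d$. All minors of a Cauchy matrix are nonzero, so any $d$ of these forms are independent. Write $\tilde\ell_j=\ell_j(z_1^\nu,\dots,z_d^\nu)$, and put
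\[
A_j=P_j+\varepsilon\tilde\ell_j\quad(1\le j\le m),\qquad A_{m+i}=z_i,\quad e_{m+i}=-b_i-1\quad(1\le i\le d),
\]
\[
G=\exp(\varepsilon\tilde\ell_0)\prod_{j=1}^{m+d}A_j^{e_j}.
\]
This is a formal power series divided by a monomial. Let $\Res$ denote the coefficient of $(z_1\cdots z_d)^{-1}$. Then $\Res G$ is a polynomial in $\varepsilon$ of degree at most $|b|$, and we want its value at $0$. By interpolation it suffices to compute it for $\varepsilon=1,\dots,|b|+1$. Fix such an $\varepsilon$.

\begin{claim}\label{reduce}
For every polynomial $h$ there is a polynomial $\bar h$ of degree at most $K_0=\nu m+(\nu-1)d$ with $\Res(hG)=\Res(\bar hG)$.
\end{claim}

\begin{proof}
A Jacobian determinant has residue zero. By multilinearity it is enough to check this for monomials $z^{v_1},\dots,z^{v_d}$. Their Jacobian is $\det(v_1,\dots,v_d)z^{\sum v_l}/(z_1\cdots z_d)$, and the determinant vanishes when $\sum v_l=0$.

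Let $I$ be a $(d-1)$-element subset of $\{1,\dots,m+d\}$, with complement $\bar I$. Let $\delta_I(f)$ be the Jacobian of $f$ and the $A_j$, $j\in I$. This is a derivation that kills $A_j$ for $j\in I$. Put $Q_I=\prod_{j\in\bar I}A_j$. For a monomial $f$ define
\[
\Omega_I(f)=\frac{\delta_I(fQ_IG)}{G}
=Q_I\delta_I(f)+f\sum_{j\in\bar I}(e_j+1)\frac{Q_I}{A_j}\delta_I(A_j)+fQ_I\delta_I(\varepsilon\tilde\ell_0).
\]
This is a polynomial, and $\Res(\Omega_I(f)G)=0$.

Since $\sum_j\deg A_j=\nu m+d$, the first two terms have degree at most $\deg f+\nu m$. In the third, replace every $A_j$ by its leading form. The Jacobian becomes a nonzero constant times $\prod_{m+i\in\bar I}z_i^{\nu-1}$, because $\ell_0$ and the $\ell_j$, $j\in I$, are independent. The factors $z_i$ of $Q_I$ complete these powers to $z_i^\nu=\tilde\ell_{m+i}$. So the leading form of $\Omega_I(f)$ is a nonzero constant times $f\prod_{j\in\bar I}\tilde\ell_j$, of degree $\deg f+\nu(m+1)$.

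The products $\prod_{j\in\bar I}\ell_j(u)$ form a basis of the forms of degree $m+1$ in $u$. Indeed, their number $\binom{m+d}{d-1}$ is the dimension of that space. They are independent because, at a nonzero common root of the $\ell_j$ with $j\in I$, only the product indexed by $I$ is nonzero.

A monomial $z^v$ of degree above $K_0$ has $\sum_i\lfloor v_i/\nu\rfloor\ge m+1$. It is therefore a monomial $f$ times a monomial of degree $m+1$ in $z_1^\nu,\dots,z_d^\nu$. Hence it equals a linear combination of the $\Omega_I(f)$ plus terms of lower degree. Repeatedly removing the top degree of $h$ in this way gives $\bar h$.
\end{proof}

\noindent\textbf{Lowering $b$.} Suppose that $b_i\ge1$. Let $Q=\prod_{j\le m}A_j$ and $G^+=z_iG/Q$. Expanding $\Res\partial_i(hz_iG)=0$ gives $\Res(hG)=\Res(h^+G^+)$, where
\[
h^+=\frac1{b_i}\Big(Q\,\partial_ih+h\sum_{j\le m}e_j\frac Q{A_j}\partial_iA_j+\varepsilon hQ\,\partial_i\tilde\ell_0\Big).
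\]
The series $G^+$ has the same form as $G$, with $b_i$ and $e_1,\dots,e_m$ each lowered by one. Start from $h=1$, and alternate this step with Claim~\ref{reduce}. After $|b|$ rounds we have $b=0$, and then $\Res(hG)=h(0)$.

\medskip\noindent\textbf{Cost.} All polynomials have degree at most $2\nu(m+d)$, so they lie in a space of dimension $\Lambda\le(\nu(m+d))^{O(d)}$. Each lowering step, and each removal of a top degree, is a linear map. Its matrix is obtained from the displayed formulas and one change of basis, in time polynomial in $\Lambda$, $s$ and $\log(|b|+2)$. After clearing denominators, applying such a matrix adds at most polynomially many bits, in the same quantities, to the coefficients of $h$. We apply $O(|b|\nu(m+d))$ matrices for each $\varepsilon$, which proves the bound. \qed

\section{Proof of Lemma~\ref{cube}}

Write $f=\sum_{k\in\mathbb N^d}f_ku^k$. Cauchy's estimate gives $|f_k|\le2^{M-|k|}$, and the integral is $\sum_kf_k/\prod_i(k_i+1)$. The terms with $|k|>J$ contribute at most
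\[
2^{M-J/2}\sum_k2^{-|k|/2}\le2^{M+2d-J/2}.
\]
Take $J=2(M+2d+L+2)$ and $\alpha=2^{-M-d-L-3}/J$. For $r\ge0$ put
\[
h_r=\frac1\alpha[y^{r+1}](1-y)^{-\alpha}=\frac1{r+1}\prod_{l=1}^r\Big(1+\frac\alpha l\Big).
\]
For $|k|\le J$ we have $1\le\prod_i(k_i+1)h_{k_i}\le1+2\alpha J$. Also $\sum_k|f_k|\le2^{M+d}$. So, with $g=f/f(0)$, the integral is within $2^{-L-1}$ of $f(0)\Sigma$, where
\[
\Sigma=\sum_{|k|\le J}g_k\prod_ih_{k_i}.
\]

The sum $\Sigma$ is a single coefficient of a power series. Take variables $t,y_1,\dots,y_d$, and let $Y=y_1\cdots y_d$. The coefficient of $t^J$ in $g(tY/y_1,\dots,tY/y_d)/(1-tY)$ is $Y^J\sum_{|k|\le J}g_ky^{-k}$. Therefore
\[
\Sigma=\alpha^{-d}\,[t^JY^{J+1}]\ \frac{g(tY/y_1,\dots,tY/y_d)}{1-tY}\prod_{i=1}^d(1-y_i)^{-\alpha}.
\]
This series is a product of rational powers of $m+d+1$ polynomials in $d+1$ variables, each with constant term $1$ and degree at most $\nu d+1$. Lemma~\ref{coef} computes $\Sigma$ exactly within the stated time.

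Finally, $|f(0)\Sigma|\le2^{M+d+1}$, so it suffices to know $f(0)=\prod_jP_j(0)^{e_j}$ with relative error $2^{-M-d-L-4}$. Repeated squaring in floating-point arithmetic, with mantissas of $O(s+\log m+M+d+L)$ bits, gives this. We multiply by $\Sigma$ and round. \qed

\section{Proof of Theorem~\ref{point}}

From now on $n=\sum_jn_j$ and $H=d^d$. The number $H$ bounds every determinant of order at most $d$ with entries in $\{0,\pm1\}$. Call a quantity \emph{moderate} if it is at most $(2d)^{O(d)}T^{O(1)}$.

\subsection{From relative to additive error}

On $\cX=\prod_j[0,n_j]$ define
\[
I(x,p)=\sum_j\Big(x_j\ln\frac{x_j}{n_jp}+(n_j-x_j)\ln\frac{n_j-x_j}{n_j(1-p)}\Big),
\]
where terms with a zero factor are zero. Each summand is a relative entropy. It is jointly convex in $(x_j,p)$ and nonnegative, and it vanishes at $x_j=n_jp$. For integer $x\in\cX$, the method of types \cite[Section 11.1]{ct} gives
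\begin{equation}\label{types}
(n+1)^{-m}e^{-I(x,p)}\le\Pr[X=x]\le e^{-I(x,p)}.
\end{equation}
Let $\cP=\{x\in\cX:Ax\in\cB\}$ and $r(p)=\min_{x\in\cP}I(x,p)$. For $\theta\in\mathbb R^d$ consider the convex function
\[
\Psi(\theta)=\sum_jn_j\ln\big(1-p+pe^{\langle\theta,a_j\rangle}\big)-\min_{y\in\cB}\langle\theta,y\rangle .
\]
Fix a moderate integer $\gamma\ge2+2\ln(n+1)-\ln(p(1-p))$. Put $C_0=mH(m+3)$ and $\Theta=m\gamma C_0$, and let $\Psi_*$ be the minimum of $\Psi$ over $\|\theta\|_\infty\le\Theta$.

\begin{claim}\label{lower}
If $F(p)>0$, then $F(p)\ge e^{\Psi_*-3\Theta}\ge e^{-r(p)-3\Theta}$.
\end{claim}

\begin{proof}
Maximizing one coordinate at a time shows that
\[
\Psi(\theta)=\max_{x\in\cX,\ y\in\cB}\big(\langle\theta,Ax-y\rangle-I(x,p)\big).
\]
Let $\delta(x)$ be the $\ell_1$ distance from $Ax$ to $\cB$. By the minimax theorem,
\[
\Psi_*=-\min_{x\in\cX}\big(I(x,p)+\Theta\delta(x)\big)\ge-r(p).
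\]
Let $x$ attain this minimum. Since $F(p)>0$, the polytope $\cP$ has an integer point. The vector $\lfloor x\rfloor$ violates each inequality of $\cP$ by at most $\delta(x)+m$. So (F2) gives an integer $x'\in\cP$ with $\|x-x'\|_\infty\le C_0(1+\delta(x))$.

For $t,t'\in[0,n]$ we have $|t\ln t-t'\ln t'|\le1+|t-t'|(1+\ln(n+1))$. Hence
\[
I(x',p)\le I(x,p)+m\gamma(1+\|x-x'\|_\infty)\le-\Psi_*+2\Theta.
\]
Now apply (\ref{types}), using $m\ln(n+1)\le\Theta$.
\end{proof}

By (F3), find a rational $\theta$ with $\|\theta\|_\infty\le\Theta$ and $\Psi(\theta)\le\Psi_*+1$. Let $y^\circ$ be a vertex of $\cB$ minimizing $\langle\theta,y\rangle$. For the rest of this proof let $X_j\sim\mathrm{Bin}(n_j,q_j)$, where $q_j=pe^{\langle\theta,a_j\rangle}/(1-p+pe^{\langle\theta,a_j\rangle})$. Comparing the two laws term by term gives
\[
F(p)=e^{\Psi(\theta)}E,\qquad E=\E\big[e^{\langle\theta,\,y^\circ-AX\rangle}\mathbf 1_{AX\in\cB}\big].
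\]
The factor $e^{\Psi(\theta)}$ is computed in floating point by evaluating $\Psi(\theta)$. By Claim~\ref{lower}, either $E=0$ or $E\ge e^{-3\Theta-1}$. So it suffices to approximate $E$ additively, to moderately many bits.

We round each $q_j$ to a rational of moderate length. This can be done so that every probability $\Pr[X=x]$ changes by a factor within $1\pm2^{-L-5}$, since $q_j$ and $1-q_j$ have logarithms of moderate size and their exponents are at most $n$.

\subsection{Coordinates adapted to the variances}

Scan the types by nonincreasing variance $V_j=n_jq_j(1-q_j)$, and keep each type that is linearly independent of those already kept. Renumber so that the resulting basis is $B=(a_1,\dots,a_d)$. Put
\[
D=|\det B|,\qquad c_j=DB^{-1}a_j,\qquad W=\sum_jX_jc_j,\qquad\mu=\E W .
\]
By Cramer's rule, $c_j\in\Z^d$ and $\|c_j\|_\infty\le H$. For $i\le d$, the vector $c_i$ is $D$ times the $i$th unit vector. By the greedy choice, $(c_j)_i\ne0$ implies $V_j\le V_i$.

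Let $\sigma_i$ be the least positive integer with $\sigma_i^2\ge V_i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives, for $\|y\|_\infty\le1/(dH)$,
\begin{equation}\label{mgf}
\E e^{\langle y,W-\mu\rangle}\le\exp\Big(\sum_jV_j\langle y,c_j\rangle^2\Big)\le\exp\Big(mH^2\Big(\sum_i\sigma_i|y_i|\Big)^2\Big).
\end{equation}

With $w^\circ=DB^{-1}y^\circ\in\Z^d$ and $\kappa_i=e^{-\langle\theta,a_i\rangle/D}$ we have
\[
E=\E\big[\kappa^{W-w^\circ}\mathbf 1_{BW\in D\cB}\big].
\]
Round the $\kappa_i$ to rationals of moderate length, so that $\kappa^{w-w^\circ}$ changes by a factor within $1\pm2^{-L-5}$ for all real $w$ with $Bw\in D\cB$. For these $w$ we now have $\kappa^{w-w^\circ}\le2$. The rounded $E$ is zero or at least $e^{-3\Theta-2}$.

Choose a moderate integer $\tau\ge3\Theta+L+m+4d+10$ such that all $\sigma_i\le e^\tau$ and
\begin{equation}\label{weight}
\kappa^{w-w^\circ}\le e^\tau\quad\text{whenever }\ \mathrm{dist}_\infty(Bw,D\cB)\le d^2H+1 .
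\end{equation}
This is possible because the $|\ln\kappa_i|$ are moderate and the entries of $B^{-1}$ are at most $H$ in absolute value. We will compute $E$ with additive error $3e^{-\tau}$. This detects $E=0$, and otherwise gives the required relative error.

\subsection{A contour integral}

Put $t=3dH\tau$. Apply (\ref{mgf}) with a single nonzero coordinate $y_i=\pm1/(dH\sigma_i)$. This gives $\Pr[|W_i-\mu_i|\ge t\sigma_i]\le2e^{m-3\tau}$. So we change $E$ by at most $e^{-\tau}$ if we restrict $W$ to the solutions of
\[
Bw\in D\cB,\qquad\lfloor\mu_i-t\sigma_i\rfloor\le w_i\le\lceil\mu_i+t\sigma_i\rceil\quad(1\le i\le d).
\]
These are $4d$ inequalities with normals in $\{0,\pm1\}^d$ and integer right-hand sides. Relax the $l$th by $(H+2)^{-l}$, for $l=1,\dots,4d$, and call the resulting polytope $\Pi$. It has the same integer points. If $\Pi$ is empty we return $0$.

Otherwise exactly $d$ inequalities are tight at each vertex. If one more were tight besides $d$ independent ones, the matrix of their normals and right-hand sides would be singular. But its determinant is an integer plus $\sum_lM_l(H+2)^{-l}$, with integers $|M_l|\le H$ not all zero, and this sum has absolute value strictly between $0$ and $1$. Thus $\Pi$ is simple and full-dimensional, with at most $16^d$ vertices.

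Apply (F1) to $G(z)=\sum_{w\in\Pi\cap\Z^d}z^w$. As edge vectors take the suitably signed columns of the adjugate of the tight normals, whose entries are at most $H$ in absolute value. We obtain at most $16^d(2dH+1)^d$ \emph{terms} $z^w/\prod_l(1-z^{g_l})$, which can be listed by exhaustive search. Every $w$ that lies in $\Pi$ or occurs in a term satisfies (\ref{weight}) and $|w_i-\mu_i|\le2t\sigma_i$.

Let $\varphi(z)=\E z^W=\prod_j(1-q_j+q_jz^{c_j})^{n_j}$. For any radii $R_i>0$, the restricted expectation is the constant term
\begin{equation}\label{contour}
\frac1{(2\pi\mathrm i)^d}\oint_{|z_i|=R_i}\kappa^{-w^\circ}\varphi(z)\,G(\kappa/z)\,\frac{dz_1\cdots dz_d}{z_1\cdots z_d},
\end{equation}
where $\kappa/z$ is taken coordinatewise.

\subsection{Choosing the radii}

Put $U=27d^216^d$, $\rho_0=1/((U+4)dH)$ and $\rho_i=\min(\rho_0,\tau/\sigma_i)$.

\begin{claim}\label{radii}
Within the time bound one can find $R_i\in\{1+\rho_i,1+2\rho_i,\dots,1+U\rho_i\}$ such that:
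\begin{itemize}
\item[(a)] $|\ln((\kappa/R)^g)|\ge5\sum_i|g_i|\rho_i$ for every edge vector $g$;
\item[(b)] $q_jR^{c_j}\ne1-q_j$ for every $j$.
\end{itemize}
\end{claim}

\begin{proof}
Given $g$, let $i$ maximize $|g_i|\rho_i$, and fix the other radii. If (a) fails with $6$ in place of $5$, then $\ln R_i$ lies in a fixed interval of length at most $12d\rho_i$. Consecutive candidates for $\ln R_i$ differ by at least $\rho_i/2$, so at most $24d+1$ of them are bad. Each condition (b) excludes at most one value of a suitable coordinate. The fraction of bad vectors is thus at most $(d16^d(24d+1)+m)/U<1$. We test all $U^d$ vectors. The gap between $5$ and $6$ allows approximate logarithms in the test.
\end{proof}

Let $Z$ be the set of $z$ with $\big|\ln|z_i/R_i|\big|\le4\rho_i$ for all $i$. On $Z$ the numbers $y_i=\ln|z_i|$ satisfy $|y_i|\le1/(dH)$ and $\sigma_i|y_i|\le(U+4)\tau$. By (\ref{mgf}) and (\ref{weight}), every $w$ in $\Pi$ or in a term satisfies
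\[
\varphi(|z_1|,\dots,|z_d|)\,|z^{-w}|\,\kappa^{w-w^\circ}\le\exp\big(mH^2d^2(U+4)^2\tau^2+2td(U+4)\tau+\tau\big).
\]
By (a), on $Z$ we also have $\big|\ln|(\kappa/z)^g|\big|\ge\min_i\rho_i$, and so $|1-(\kappa/z)^g|\ge\rho_0e^{-\tau}/2$. Moreover $\Pi$ has at most $(4te^\tau+1)^d$ integer points.

Hence there is an explicit $C=(2d)^{O(d)}$, \emph{depending only on $d$}, such that $e^{C\tau^2}$ bounds both of the following:
\begin{itemize}
\item[-] the number $\kappa^{-w^\circ}\varphi(R)G(\kappa/R)$;
\item[-] the modulus on $Z$ of $\kappa^{-w^\circ}\varphi(z)$ times any one term evaluated at $\kappa/z$.
\end{itemize}

\subsection{Few cubes suffice}

Choose an integer $K=(2d)^{O(d)}$ with $K\ge4/\rho_0$ and $K^2\ge60(C+1)$. Call the angle $\vartheta_i=\arg z_i$ \emph{major} if it is within $K\rho_i$ of a multiple of $2\pi/D$. If $\rho_i=\rho_0$, all angles are major.

Suppose that $\vartheta_i$ is not major. Then $\sigma_i\rho_i=\tau$ and $\sigma_i\ge2$, so $V_i\ge\sigma_i^2/4$. Put $q'=q_iR_i^D/(1-q_i+q_iR_i^D)$. As $1\le R_i^D\le e$, we have $q'(1-q')\ge q_i(1-q_i)/e$. The $i$th factor of $\varphi$ gives, on the contour,
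\[
\frac{|\varphi(z)|}{\varphi(R)}\le\Big(1-4q'(1-q')\sin^2\frac{D\vartheta_i}2\Big)^{n_i/2}\le\exp\Big(-\frac{\sigma_i^2}{2e}\cdot\frac{K^2\rho_i^2}{\pi^2}\Big)\le e^{-K^2\tau^2/60}.
\]
So the points with some angle that is not major contribute at most $e^{-\tau^2}$ to (\ref{contour}), even after taking absolute values.

On the $i$th circle the major angles form at most $D$ intervals, of total length at most $2DK\rho_i$. Cover them by $O(DK)$ arcs of angle at most $\rho_i$, with disjoint interiors and with endpoints in $\Q(\mathrm i)$ of moderate length. For instance, divide the circle into $\lceil13/\rho_i\rceil$ equal parts and move each division point by an angle below $\rho_i/8$ to a rational point. Only the parts near major angles are generated.

It remains to integrate over $O(DK)^d=(2d)^{O(d^2)}$ products of arcs. The integrand of (\ref{contour}) is a Laurent polynomial. By Cauchy's theorem we may replace each arc, from $\alpha_i$ to $\alpha_i'$, by its chord
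\[
z_i=\alpha_i+(\alpha_i'-\alpha_i)u_i,\qquad 0\le u_i\le1 .
\]
For complex $u$ with $\|u\|_\infty\le2$ we have $|z_i/\alpha_i-1|\le2\rho_i\le1/2$. Hence $z\in Z$ and $|(\alpha_i'-\alpha_i)/z_i|\le1$.

Now split $G$ into its terms. Each resulting integrand is holomorphic near this polydisc and bounded on it by $e^{C\tau^2}$. After pulling out monomials in $z$, it is a product of integer powers of $O(m+d)$ polynomials in $u$, of degree at most $dH$. Their coefficients and exponents have moderate length. None of them vanishes at $u=0$, by Claim~\ref{radii}. Lemma~\ref{cube} therefore evaluates each integral to moderately many bits in time $(2d)^{O(d^2)}T^{O(1)}$.

There are $(2d)^{O(d^2)}$ integrals, so we can make their total error at most $e^{-\tau}$. Together with the two truncations, the error in $E$ is at most $3e^{-\tau}$. \qed

\section{Proof of Theorem~\ref{integral}}

We keep the notation $I,\cX,\cP,r$, and return to $X_j\sim\mathrm{Bin}(n_j,p)$. If $n=0$, then $F$ is constant. If $F(1/2)=0$, which Theorem~\ref{point} decides, then $F$ vanishes identically. Assume that neither holds.

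\subsection{Localization}

The function $F$ is a nonnegative combination of the polynomials $\binom nlp^l(1-p)^{n-l}$. Each of them is at most $1$ and has integral $1/(n+1)$, so $\max F\le(n+1)\int_0^1F$. We may therefore ignore the $p$ within $2^{-L-4}/(n+1)$ of $0$ or $1$. Replacing each $X_j$ by $n_j-X_j$ exchanges $p$ and $1-p$ and maps boxes to boxes. So it suffices to integrate, with relative error $2^{-L-2}$, over each of $O(L+\log n)$ dyadic intervals $J_0=[p_0,2p_0]\subset(0,1/2]$.

Fix $J_0$, take $\Theta$ valid for all $p\in J_0$, and let $r_*=\min_{J_0}r$. The function $r$ is convex, and it is $(n/p_0)$-Lipschitz on $J_0$. By Claim~\ref{lower},
\[
\int_{J_0}F\ge\frac{p_0}n\,e^{-r_*-1-3\Theta}.
\]
Choose a moderate integer $\lambda\ge10$ with $4n(n+1)^me^{1+3\Theta-\lambda}\le2^{-L-2}$, and put
\[
\eta=(n+1)^me^{-r_*-\lambda}.
\]
It is enough to approximate $F$ on $J_0$ within $4\eta$ by a piecewise polynomial, and to integrate the latter.

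By (F3), find a rational $(x^\circ,p^\circ)\in\cP\times J_0$ with $I(x^\circ,p^\circ)\le r_*+1$. Bisection on both sides of $p^\circ$, with (F3) to evaluate $r$, gives a closed interval $J_1\subseteq J_0$ such that $r\le r_*+2\lambda$ on $J_1$ and $r\ge r_*+\lambda$ on $J_0\setminus J_1$. By (\ref{types}), $F\le\eta$ on $J_0\setminus J_1$, and there we use the zero polynomial.

\subsection{Dropping constraints}

Call $(x,p)\in\cP\times J_0$ \emph{heavy} if $I(x,p)\le r_*+2\lambda$. Let $\xi=Ax^\circ$ and $\Delta_s=\lceil20\sqrt{\lambda(\lambda+\xi_s)}\,\rceil$.

\begin{claim}\label{tube}
If $(x,p)$ is heavy, then $|(Ax)_s-\xi_sp/p^\circ|<\Delta_s$ for all $s$.
\end{claim}

\begin{proof}
The midpoint of $(x,p)$ and $(x^\circ,p^\circ)$ lies in $\cP\times J_0$. Hence
\[
4\lambda\ge I(x,p)+I(x^\circ,p^\circ)-2I\Big(\frac{x+x^\circ}2,\frac{p+p^\circ}2\Big).
\]
The terms in $n_j-x_j$ contribute a nonnegative amount, by convexity. The terms in $x_j$ contribute $x_j+x_j^\circ$ times the relative entropy of the Bernoulli law with parameter $x_j/(x_j+x_j^\circ)$ from the one with parameter $p/(p+p^\circ)$.

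Let $y=(Ax)_s$. We may assume $y+\xi_s>0$, and we omit types with $x_j+x^\circ_j=0$. Pinsker's inequality, followed by Cauchy--Schwarz over the types having skill $s$, gives
\[
4\lambda\ge\sum_j\frac{2(x_jp^\circ-x_j^\circ p)^2}{(p+p^\circ)^2(x_j+x_j^\circ)}\ge\frac{2(yp^\circ-\xi_sp)^2}{(p+p^\circ)^2(y+\xi_s)} .
\]
Put $\Delta=|y-\xi_sp/p^\circ|$. Since $p\le2p^\circ$, we get $\Delta^2\le18\lambda(y+\xi_s)\le18\lambda(\Delta+3\xi_s)$. Thus $\Delta\le18\lambda+\sqrt{54\lambda\xi_s}<\Delta_s$.
\end{proof}

Consider the distance from $\xi_sp/p^\circ$ to each of $l_s$ and $h_s$. Cut $J_1$ at no more than $4d$ points so that, on each piece, each such distance is at most $\Delta_s$ throughout or at least $\Delta_s$ throughout. Fix a piece $J=[p_1,p_2]$ of positive length $|J|$, and put $\zeta=|J|/p_0\le1$. Let $S$ be the set of skills for which one of the two distances is at most $\Delta_s$ throughout $J$. Define $\cP_S$, $r_S$ and $F_S$ like $\cP$, $r$ and $F$, with $[l_s,h_s]$ replaced by $[0,n]$ for $s\notin S$.

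\begin{claim}\label{drop}
On $J$ we have $r_S=r$ and $0\le F_S-F\le\eta$.
\end{claim}

\begin{proof}
Let $p\in J$. As $p\in J_1$, there is a heavy pair $(x',p)$. Suppose that some $x\in\cP_S\setminus\cP$ has $I(x,p)\le r_*+2\lambda$. Let $x''$ be the last point of $\cP$ on the segment from $x'$ to $x$. Then $(x'',p)$ is heavy by convexity, and $(Ax'')_s\in\{l_s,h_s\}$ for some $s\notin S$. This contradicts Claim~\ref{tube}. So $I(x,p)>r_*+2\lambda$ on $\cP_S\setminus\cP$. This gives $r_S=r$, and (\ref{types}) gives the bound on $F_S-F$.
\end{proof}

Let $N$ be the number of players having a skill in $S$. Only these players affect $F_S$.

\begin{claim}\label{short}
$N|J|^2/p_0=O(d\lambda)$.
\end{claim}

\begin{proof}
For $s\in S$ we have $\xi_s|J|/p^\circ\le2\Delta_s$. Thus $(\xi_s+\lambda)\zeta\le4\Delta_s+\lambda$, and squaring gives $(\xi_s+\lambda)\zeta^2=O(\lambda)$.

Let $x\in\cP$ attain $r(p_2)$, and let $N'$ be the sum of the $x_j$ over the types having a skill in $S$. The pair $(x,p_2)$ is heavy, so Claim~\ref{tube} gives $(Ax)_s=O(\xi_s+\lambda)$. As $N'\le\sum_{s\in S}(Ax)_s$, we obtain $N'\zeta^2=O(d\lambda)$.

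For the types with no skill in $S$, replace $x_j$ by $n_jp_1$. The new vector lies in $\cP_S$, and these types contribute nothing to $I(\cdot,p_1)$. By Claim~\ref{drop},
\begin{align*}
r_*\le r_S(p_1)&\le I(x,p_2)+N'\ln\frac{p_2}{p_1}-(N-N')\ln\frac{1-p_1}{1-p_2}\\
&\le r_*+2\lambda+N'\zeta-(N-N')|J| .
\end{align*}
Hence $N|J|\le2\lambda+2N'\zeta$. Multiplying by $\zeta$ proves the claim.
\end{proof}

\subsection{Interpolation}

Let $z$ be a complex number within $|J|/4$ of some $p\in J$. The real parts of $z$ and $1-z$ are at least $3p_0/4$. The inequality $|z|\le\mathrm{Re}\,z+(\mathrm{Im}\,z)^2/(2\,\mathrm{Re}\,z)$, applied to both, gives
\[
\omega:=|z|+|1-z|\le1+|J|^2/p_0 .
\]
The polynomial $F_S$ is a nonnegative combination of the $z^l(1-z)^{N-l}$. Therefore $|F_S(z)|\le\omega^NF_S(p')$, where $p'=|z|/\omega$.

Since $|z|$ and $|1-z|$ are within $|J|/4$ of $p$ and $1-p$, we have $|p'-p|\le|J|/4$. The function $r_S$ is convex on $(0,1)$ and takes values in $[r_*,r_*+2\lambda]$ on $J$, so $r_S(p')\ge r_*-\lambda/2$. By (\ref{types}) and Claim~\ref{short},
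\[
|F_S(z)|\le\eta\,e^{O(d\lambda)} .
\]

Split $J$ into $16$ equal parts, and interpolate $F_S$ on each at $M$ equally spaced nodes. Cauchy's estimate gives $|F_S^{(M)}|\le M!\,\eta e^{O(d\lambda)}(4/|J|)^M$ on $J$. The interpolation error is thus at most $4^{-M}\eta e^{O(d\lambda)}$, which is at most $\eta$ for a suitable $M=O(d\lambda)$.

The Lagrange basis polynomials are bounded by $M^M$ on each part. So computing the node values to $O(M\log M)$ significant bits, by Theorem~\ref{point}, adds an error of at most $\eta$. After scaling by a power of two close to $\eta$, the remaining arithmetic needs only moderately many bits to keep its error below $\eta$. With Claim~\ref{drop}, the total error on $J$ is at most $4\eta$.

Altogether we call Theorem~\ref{point} moderately many times, on inputs of moderate length. The running time is $(2d)^{O(d^2)}T^{O(1)}$. \qed

\end{document}
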